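\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Exact quantum union bound for prescribed error probabilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum union bound estimates the probability that a state passes a fixed sequence of $L$ binary projective measurements, given the probabilities $\eps_1,\ldots,\eps_L$ that it fails each measurement performed alone. In this paper, we determine the smallest possible success probability for every such list. When the $\eps_i$ are positive and sum to less than one, it is an explicit product, and it is attained by a pure qutrit state. The resulting bound is never weaker than those of Gao, of Khabbazi Oskouei, Mancini, and Wilde, and of O'Donnell and Venkateswaran. For some lists, it lowers their bounds on the failure probability by a factor approaching two. We also characterize all union bounds that are linear in the $\eps_i$. They are governed by $L-1$ tunable parameters, and one choice replaces Gao's factor of four by the optimal constant $4\cos^2(\pi/(2L+1))$. The bounds extend to binary POVMs implemented by square-root operators. As an application, we sharpen the trade-off between success probability and disturbance due to O'Donnell and Venkateswaran.
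\end{abstract}

\section{Introduction}

If $L$ events fail with probabilities $\eps_1,\ldots,\eps_L$, then the classical union bound says that all of them occur with probability at least $1-\sum_i\eps_i$. Nothing more can be deduced from the numbers $\eps_i$: whenever their sum is at most one, disjoint failures give equality.

In the quantum setting, the events are replaced by measurements $\{P_i,I-P_i\}$, where each $P_i$ is a projector. They are performed in the order $i=1,\ldots,L$ on a system prepared in the state $\rho$. The probability of obtaining all of the outcomes $P_1,\ldots,P_L$ is
\begin{equation}\label{eq:p}
p\equiv\Tr\{P_L\cdots P_1\rho P_1\cdots P_L\},
\end{equation}
and the goal is to bound $p$ from below in terms of the error probabilities $\eps_i=\Tr\{(I-P_i)\rho\}$. Each measurement disturbs the state seen by the next one, and so the classical bound can fail. Its substitutes are used in communication theory \cite{Sen,Gao,KMW}, Hamiltonian complexity \cite{AAV}, learning \cite{BO}, and hypothesis testing \cite{CL}.

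Gao \cite{Gao} proved that $1-p\leq4\sum_i\eps_i$. Khabbazi Oskouei, Mancini, and Wilde \cite[Theorem~1]{KMW} refined this to
\begin{equation}\label{eq:KMW}
1-p\leq(2+c^{-1})\eps_1+(2+c+c^{-1})\sum_{i=2}^{L-1}\eps_i+(1+c)\eps_L\qquad\text{for all }c>0.
\end{equation}
The strongest earlier bound of this kind that we know of is due to O'Donnell and Venkateswaran \cite[Section~3.3]{OV}, who deduced \eqref{eq:KMW} from
\begin{equation}\label{eq:OV}
1-\eps_1-\sqrt{(1-\eps_L)p}\leq\sqrt{(1-\eps_1-p)(\eps_2+\cdots+\eps_L)}.
\end{equation}
They also showed that \eqref{eq:KMW} is tight to first order for suitable lists of small errors. However, these inequalities see the intermediate errors $\eps_2,\ldots,\eps_{L-1}$ only through their sum, and they leave open the worst case for a given list. We determine it here.

\section{Summary of results}

Throughout, $L\geq2$ and Hilbert spaces are separable. We call a list $\eps=(\eps_1,\ldots,\eps_L)$ \emph{admissible} if its entries are positive and sum to less than one. For such a list and $1\leq j<k\leq L$, define
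\begin{gather}
X_{jk}\equiv\sum_{i=j}^{k-1}\eps_i,\qquad Y_{jk}\equiv\sum_{i=j+1}^{k}\eps_i,\qquad R_{jk}\equiv1+\sum_{i=j+1}^{k-1}\eps_i,\\
f_{jk}\equiv\frac{\sqrt{(1-\eps_j)(1-\eps_k)}-\sqrt{X_{jk}Y_{jk}}}{R_{jk}},\qquad
\kappa_{jk}\equiv\frac{\sqrt{1-\eps_j}+\sqrt{(1-\eps_k)X_{jk}/Y_{jk}}}{R_{jk}}.
\end{gather}
Note that $f_{jk}>0$, because $1-\eps_j>Y_{jk}$ and $1-\eps_k>X_{jk}$. Define the \emph{breakpoints} $1=j_0<j_1<\cdots<j_r=L$ by the following rule: the successor of a breakpoint $j<L$ is the index $k>j$ that minimizes $\kappa_{jk}$, the largest such index being taken in case of a tie. Our main result is as follows:

\begin{theorem}[Exact quantum union bound]\label{thm:main}
Let $\eps$ be admissible. Let $\rho$ be a density operator, and let $P_1,\ldots,P_L$ be projectors such that $\Tr\{(I-P_i)\rho\}\leq\eps_i$ for all $i$. Then
\begin{equation}\label{eq:main}
\Tr\{P_L\cdots P_1\rho P_1\cdots P_L\}\geq S(\eps)\equiv(1-\eps_1)\prod_{n=1}^{r}f_{j_{n-1}j_n}^2 .
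\end{equation}
For every admissible $\eps$, equality holds for some pure state and projectors on $\mathbb{C}^3$ that have real entries and satisfy $\Tr\{(I-P_i)\rho\}=\eps_i$ for all $i$.
\end{theorem}

Thus no bound that uses only the numbers $\eps_i$ can improve on \eqref{eq:main}. For the remaining lists, the minimum is either zero or a limit of values of $S$ (Remark~\ref{rem:boundary}).

Solving \eqref{eq:OV} for $p$ gives $p\geq(1-\eps_1)f_{1L}^2$, which is the expression in \eqref{eq:main} with no intermediate breakpoints. Theorem~\ref{thm:main} is strictly stronger precisely when $r\geq2$ (see Appendix~\ref{app:compare}). For example, if $\eps=(0.001,0.1,0.001)$, then the upper bounds on $1-p$ are, to three decimals,
\begin{center}
\begin{tabular}{ccc}
\eqref{eq:KMW} with the best $c$ & \quad\eqref{eq:OV}\quad & Theorem~\ref{thm:main}\\\hline
$0.405$ & $0.334$ & $0.226$
\end{tabular}
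\end{center}
For $\eps=(\delta^2,\delta,\delta^2)$ and $\delta\to0$, the first two bounds are $4\delta+o(\delta)$, while $1-S(\eps)=2\delta+o(\delta)$. On the other hand, $r=1$ when the errors are equal. In that case, the new information is that the bound from \eqref{eq:OV} is attained exactly.

Bounds that are linear in the errors are convenient because they can be averaged, for instance over a random code. Our second result describes all of them. For $c=(c_1,\ldots,c_{L-1})$ with positive entries, let
\begin{equation}
w_1(c)\equiv2+c_1^{-1},\qquad w_i(c)\equiv2+c_{i-1}+c_i^{-1}\quad(1<i<L),\qquad w_L(c)\equiv1+c_{L-1}.
\end{equation}

\begin{theorem}[All linear quantum union bounds]\label{thm:linear}
Let $w\in\mathbb{R}^L$. The inequality
\begin{equation}\label{eq:linear}
1-p\leq\sum_{i=1}^Lw_i\Tr\{(I-P_i)\rho\}
\end{equation}
holds for all states and projectors if and only if there exist $0<c_1\leq c_2\leq\cdots\leq c_{L-1}$ such that $w_i\geq w_i(c)$ for all $i$.
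\end{theorem}

The bound \eqref{eq:KMW} is the case $c_1=\cdots=c_{L-1}$, in which every intermediate weight is at least four. Unequal parameters bring all of the weights below four at once:

\begin{corollary}\label{cor:constant}
For all states and projectors,
\begin{equation}
1-p\leq4\cos^2\!\left(\frac{\pi}{2L+1}\right)\sum_{i=1}^L\Tr\{(I-P_i)\rho\},
\end{equation}
and the constant is optimal for every $L$.
\end{corollary}

We now recall other earlier work and the ideas that we take from it. The first quantum union bound is due to Aaronson \cite{Aar}. Following the sequential decoder of \cite{GLM}, Sen \cite{Sen} proved that $1-p\leq2\sqrt{\sum_i\eps_i}$, and Wilde \cite{Wil} extended this to POVMs by Naimark dilation. Recently, Cheng and Liu \cite[Appendix~A]{CL} derived the fidelity inequality of \cite{OV} from data processing and gave a measured R\'enyi version of it.

Like \cite{Gao,OV}, we follow the norm of the measured vector and its overlap with the initial vector. For projectors, Lemma~\ref{lem:step} below is a linearized form of their one-step estimates. The factor $f_{jL}$ already occurs as a special case of the quantity in \cite[Lemma~2]{Gao}, and the optimality in Corollary~\ref{cor:constant} can also be obtained from the qubit examples of \cite[Section~3.6]{OV}. Building a quantum process from Gram matrices is a standard device (see, e.g., \cite{BSS}), and our breakpoint rule is analogous to the construction of the greatest convex minorant in isotonic regression \cite{BBBB}. What we add is the decomposition at the breakpoints, a comparison argument that uses the overlap constraint at each of them, and the matching examples.

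The paper proceeds as follows. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:linear} proves Theorem~\ref{thm:linear} and Corollary~\ref{cor:constant}. Section~\ref{sec:povm} extends them to positive operator-valued measures (POVMs). Section~\ref{sec:tradeoff} gives the application to disturbance, and Section~\ref{sec:concl} concludes.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We establish a more detailed statement, which compares an arbitrary sequence of measurements with a reference sequence at every step. For a unit vector $\psi$ and projectors $P_i$, we use the shorthand
\begin{equation}
Q_i\equiv I-P_i,\qquad v_0\equiv\psi,\qquad v_i\equiv P_iv_{i-1},\qquad a_i\equiv\re\langle\psi,v_i\rangle,\qquad s_i\equiv\Vert v_i\Vert^2 .
\end{equation}
Then $a_0=s_0=1$, and if $\Vert Q_1\psi\Vert^2\leq\eps_1$, then
\begin{equation}\label{eq:first}
a_1\geq s_1\geq1-\eps_1 .
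\end{equation}
(In fact $a_1=s_1$, but we use only \eqref{eq:first}.)

For an admissible list, let $S_n\equiv(1-\eps_1)\prod_{m=1}^nf_{j_{m-1}j_m}^2$ for $0\leq n\leq r$, so that $S_r=S(\eps)$. Define the \emph{slopes}
\begin{equation}\label{eq:slopes}
\lambda_1\equiv1,\qquad\lambda_i\equiv\kappa_{j_{n-1}j_n}\sqrt{S_{n-1}}\quad\text{for }j_{n-1}<i\leq j_n,
\end{equation}
and the reference sequence
\begin{equation}\label{eq:ref}
\bar a_i\equiv1-\sum_{l=1}^i\lambda_l\eps_l,\qquad\bar s_i\equiv1-\sum_{l=1}^i\lambda_l^2\eps_l\qquad(0\leq i\leq L).
\end{equation}

\begin{theorem}\label{thm:compare}
Let $\eps$ be admissible, and suppose that $\Vert Q_i\psi\Vert^2\leq\eps_i$ for all $i$. Set $x_i\equiv a_i-\bar a_i$ and $y_i\equiv s_i-\bar s_i$. Then $2\lambda_ix_i-y_i\geq0$ for $1\leq i\leq L$. Moreover, $x_k\geq0$ and $y_k\geq0$ at every breakpoint $k$.
\end{theorem}

We need three lemmas. The first concerns a single measurement.

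\begin{lemma}\label{lem:step}
Suppose that $\Vert Q_i\psi\Vert^2\leq\eps_i$. For $0<\mu\leq\lambda$ and $0\leq\tau\leq\lambda/\mu$,
\begin{equation}\label{eq:step}
\left[s_{i-1}-s_i-2\lambda(a_{i-1}-a_i)+\lambda^2\eps_i\right]+\tau\left[s_i-2\mu a_i+\mu^2(1-\eps_i)\right]\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
The coefficient of $\eps_i$ is $\lambda^2-\tau\mu^2\geq\lambda(\lambda-\mu)\geq0$, so we may assume that $\eps_i=\Vert Q_i\psi\Vert^2$. The left-hand side then equals $\Vert Q_i(v_{i-1}-\lambda\psi)\Vert^2+\tau\Vert P_i(v_{i-1}-\mu\psi)\Vert^2$.
\end{proof}

The second lemma collects the properties of the reference sequence. It also explains the breakpoint rule: from each breakpoint, the sequence takes the largest constant slope that respects all of the later Cauchy--Schwarz constraints $a_l^2\leq(1-\eps_l)s_l$.

\begin{lemma}\label{lem:ref}
Let $\eps$ be admissible. For a breakpoint $k=j_n$, let $\mu_k\equiv\sqrt{S_n/(1-\eps_k)}>0$.
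\begin{enumerate}
\item[(a)] At each breakpoint $k=j_n$, we have $\bar a_k=\mu_k(1-\eps_k)$ and $\bar s_k=\mu_k^2(1-\eps_k)=S_n$. Also, $\mu_1=\lambda_1=1$, and $\mu_k<\lambda_k$ if $k>1$.
\item[(b)] At each breakpoint $k<L$, we have $\lambda_k<\lambda_{k+1}$. Hence the slopes are non-decreasing.
\item[(c)] If $j$ is a breakpoint, $j<l\leq L$, and $\mu_j\leq z\leq\lambda_{j+1}$, then
\begin{equation}
h_{jl}(z)\equiv(1-\eps_l)(\bar s_j-z^2Y_{jl})-(\bar a_j-zY_{jl})^2\geq0 .
\end{equation}
In particular, $\bar a_i^2\leq(1-\eps_i)\bar s_i$ for $1\leq i\leq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) holds at the breakpoint $1$, where $\bar a_1=\bar s_1=1-\eps_1$. Suppose that it holds at a breakpoint $j<L$, and let $k$ be the next breakpoint. For $l>j$, write $X,Y,R$ for $X_{jl},Y_{jl},R_{jl}$. We have
\begin{equation}
R=1-\eps_j+X=1-\eps_l+Y,\qquad\bar a_j=\sqrt{(1-\eps_j)\bar s_j}.
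\end{equation}
Expanding, and then completing the square by means of $R(X-Y)+(1-\eps_j)Y=(1-\eps_l)X$, gives
\begin{equation}
h_{jl}(z)=(X-Y)\bar s_j+2\bar a_jYz-RYz^2=\frac{(1-\eps_l)X\bar s_j-Y(Rz-\bar a_j)^2}{R}.
\end{equation}
Thus $h_{jl}$ is a concave quadratic whose larger root is
\begin{equation}\label{eq:root}
z_{jl}\equiv\frac{\bar a_j+\sqrt{(1-\eps_l)X\bar s_j/Y}}{R}=\kappa_{jl}\sqrt{\bar s_j}.
\end{equation}
Substituting (a) into the definition of $h_{jl}$ gives
\begin{equation}
h_{jl}(\mu_j)=\mu_j^2(1-\eps_j-Y)X>0,
\end{equation}
where positivity follows from admissibility. Hence $\mu_j<z_{jl}$, and $h_{jl}>0$ on $[\mu_j,z_{jl})$. By the breakpoint rule,
\begin{equation}\label{eq:min}
\lambda_{j+1}=\lambda_k=z_{jk}=\min_{l>j}z_{jl}>\mu_j .
\end{equation}
This proves the first claim in (c) for $j$. Taking $z=\lambda_k$ gives the second claim for $j<i\leq k$, and for $i=1$ it is an equality. Since $k$ is the largest minimizer, we also have
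\begin{equation}\label{eq:strict}
h_{jk}(\lambda_k)=0,\qquad h_{jl}(\lambda_k)>0\quad\text{for }l>k .
\end{equation}

Now take $l=k$. By \eqref{eq:root},
\begin{equation}
\bar a_k=\bar a_j-\lambda_kY=\frac{(1-\eps_k)\bar a_j-\sqrt{(1-\eps_k)XY\bar s_j}}{R}=f_{jk}\sqrt{(1-\eps_k)\bar s_j}.
\end{equation}
The equality in \eqref{eq:strict} then gives $\bar s_k=\bar a_k^2/(1-\eps_k)=f_{jk}^2\bar s_j$. These are the identities in (a) at $k$. Furthermore,
\begin{equation}
(1-\eps_k)(\lambda_k-\mu_k)=(1-\eps_k)\lambda_k-\bar a_k=R\lambda_k-\bar a_j>0,
\end{equation}
again by \eqref{eq:root}. This proves (a) and (c) by induction.

For (b), Eq.~\eqref{eq:min} gives $\lambda_2>\mu_1=\lambda_1$. If $1<k<L$ is a breakpoint with predecessor $j$, then $Y_{jl}=Y_{jk}+Y_{kl}$ and \eqref{eq:strict} imply that $h_{kl}(\lambda_k)=h_{jl}(\lambda_k)>0$ for all $l>k$. Therefore $\lambda_k<\min_{l>k}z_{kl}=\lambda_{k+1}$.
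\end{proof}

The third lemma turns such a sequence into measurements.

\begin{lemma}\label{lem:realize}
Let $\eps_i\in(0,1)$ and $\nu_i\in\mathbb{R}$ for $1\leq i\leq L$. Set $\alpha_i\equiv1-\sum_{l\leq i}\nu_l\eps_l$ and $\sigma_i\equiv1-\sum_{l\leq i}\nu_l^2\eps_l$, and suppose that $\alpha_i^2\leq(1-\eps_i)\sigma_i$ for $1\leq i\leq L$. Then there are a unit vector $\psi\in\mathbb{R}^3$ and projectors $P_i$ on $\mathbb{R}^3$ such that $\Vert Q_i\psi\Vert^2=\eps_i$, $a_i=\alpha_i$, and $s_i=\sigma_i$ for all $i$.
\end{lemma}

\begin{proof}
Fix any unit vector $\psi$. Suppose that $P_1,\ldots,P_{i-1}$ have been chosen so that $a_{i-1}=\alpha_{i-1}$ and $s_{i-1}=\sigma_{i-1}$; this is automatic for $i=1$. By the hypothesis, there are $\xi,\zeta\in\mathbb{R}^2$ with
\begin{equation}
\Vert\xi\Vert^2=1-\eps_i,\qquad\langle\xi,\zeta\rangle=\alpha_i,\qquad\Vert\zeta\Vert^2=\sigma_i .
\end{equation}
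The vectors $(\xi,\sqrt{\eps_i})$ and $(\zeta,\nu_i\sqrt{\eps_i})$ in $\mathbb{R}^3$ have squared norms $1$ and $\sigma_{i-1}$, and their inner product is $\alpha_{i-1}$. They therefore have the same Gram matrix as $\psi$ and $v_{i-1}$, and some orthogonal matrix $U$ maps them to $\psi$ and $v_{i-1}$, respectively. Let $P_i\equiv U\operatorname{diag}(1,1,0)U^{T}$. Then $P_i\psi=U(\xi,0)$ and $v_i=U(\zeta,0)$, which gives the three required equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We use induction on $i$. By \eqref{eq:first}, $x_1\geq y_1\geq0$, which gives all of the claims for $i=1$. Let $i\geq2$. Either $\lambda_i=\lambda_{i-1}$, or $i-1$ is a breakpoint, in which case $x_{i-1}\geq0$ by induction and $\lambda_i>\lambda_{i-1}$ by Lemma~\ref{lem:ref}(b). In both cases,
\begin{equation}\label{eq:carry}
2\lambda_ix_{i-1}-y_{i-1}\geq2\lambda_{i-1}x_{i-1}-y_{i-1}\geq0 .
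\end{equation}
Take $\lambda=\lambda_i$ in \eqref{eq:step}. By \eqref{eq:ref}, the first bracket vanishes when $(a,s)$ is replaced by $(\bar a,\bar s)$. Hence that bracket equals
\begin{equation}
(2\lambda_ix_i-y_i)-(2\lambda_ix_{i-1}-y_{i-1}).
\end{equation}
With $\tau=0$, Lemma~\ref{lem:step} and \eqref{eq:carry} now give $2\lambda_ix_i-y_i\geq0$.

If $i$ is a breakpoint, take also $\mu=\mu_i$. By Lemma~\ref{lem:ref}(a), $0<\mu_i<\lambda_i$, and the second bracket in \eqref{eq:step} vanishes on the reference sequence as well. It thus equals $y_i-2\mu_ix_i$, and we obtain
\begin{equation}
2\lambda_ix_i-y_i+\tau(y_i-2\mu_ix_i)\geq0\qquad\text{for }0\leq\tau\leq\lambda_i/\mu_i .
\end{equation}
The choice $\tau=1$ gives $2(\lambda_i-\mu_i)x_i\geq0$, and the choice $\tau=\lambda_i/\mu_i$ gives $(\lambda_i/\mu_i-1)y_i\geq0$. Hence $x_i\geq0$ and $y_i\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
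Let $\psi$ be a purification of $\rho$, and replace $P_i$ by $P_i\otimes I$. This preserves the error probabilities, and $p=s_L$. Since $L$ is a breakpoint, Theorem~\ref{thm:compare} and Lemma~\ref{lem:ref}(a) give $p\geq\bar s_L=S(\eps)$. By Lemma~\ref{lem:ref}(c), we can apply Lemma~\ref{lem:realize} with $\nu_i=\lambda_i$, and this gives an example with $p=\bar s_L$.
\end{proof}

\begin{remark}\label{rem:boundary}
Consider a list $\eps\in[0,1]^L$ that is not admissible. If $\sum_i\eps_i\geq1$, then classical failure events with these probabilities can cover the sample space, so the minimum of $p$ is zero. Otherwise, some entries vanish, and $\eps^\delta\equiv(\eps_1+\delta,\ldots,\eps_L+\delta)$ is admissible for small $\delta>0$. Theorem~\ref{thm:main} gives $p\geq\limsup_{\delta\to0}S(\eps^\delta)$. By compactness, a subsequence of the extremal qutrit examples converges to an example with errors $\eps$ and $p=\liminf_{\delta\to0}S(\eps^\delta)$. So the limit exists and is the minimum of $p$.
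\end{remark}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

We use the following identity, which holds for all $\eta\in\mathbb{R}^L$:
\begin{equation}\label{eq:pairing}
\eta\cdot w(c)=\eta_1+\sum_{i=1}^{L-1}\left[(1+c_i^{-1})\eta_i+(1+c_i)\eta_{i+1}\right].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For sufficiency, let $0<c_1\leq\cdots\leq c_{L-1}$. Purify $\rho$ as before and let $\eps_i=\Vert Q_i\psi\Vert^2$; this list need not be admissible. Set
\begin{equation}
e_i\equiv\Vert v_i-\psi\Vert^2=s_i-2a_i+1,\qquad u_i\equiv1+c_i^{-1}\quad(i<L),\qquad u_L\equiv0 .
\end{equation}
For $i\geq2$, apply Lemma~\ref{lem:step} with $\mu=1$, $\lambda=1+c_{i-1}$, and $\tau=c_{i-1}(u_{i-1}-u_i)$. Here $0\leq\tau\leq\lambda$ because $0\leq u_i\leq u_{i-1}$. The two brackets in \eqref{eq:step} are
\begin{equation}
-c_{i-1}(s_{i-1}-s_i)+(1+c_{i-1})(e_{i-1}-e_i)+(1+c_{i-1})^2\eps_i\qquad\text{and}\qquad e_i-\eps_i .
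\end{equation}
After division by $c_{i-1}$, the inequality becomes
\begin{equation}
s_{i-1}-s_i\leq u_{i-1}e_{i-1}-u_ie_i+(1+c_{i-1}+u_i)\eps_i .
\end{equation}
The coefficient of $\eps_i$ is $w_i(c)$. By \eqref{eq:first}, $e_1\leq1-s_1\leq\eps_1$. Summing over $i$, we conclude that
\begin{equation}
1-s_L\leq(1-s_1)+u_1e_1+\sum_{i=2}^Lw_i(c)\eps_i\leq\sum_{i=1}^Lw_i(c)\eps_i .
\end{equation}

For necessity, let $W$ be the set of vectors that dominate $w(c)$ coordinatewise for some positive non-decreasing $c$. This set is convex, because each $w_i(c)$ is a convex function of $c$. It is closed, because upper bounds on $w_1(c)$ and $w_L(c)$ confine all of the $c_i$ to a compact subinterval of $(0,\infty)$. If $w\notin W$, then there is a separating vector $\eta$ with
\begin{equation}\label{eq:separate}
\eta\cdot w<\inf_{w'\in W}\eta\cdot w' .
\end{equation}
Since $W$ is closed under increasing any coordinate, $\eta$ has non-negative entries. Since $W\subset(0,\infty)^L$, we can increase these entries slightly and keep \eqref{eq:separate}. So we may assume that they are positive.

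Consider the lists $\eps=\delta\eta$, with $\delta\to0$ along a sequence on which the breakpoints do not change. For consecutive breakpoints $j<k$, let $X$ and $Y$ denote the sums $X_{jk}$ and $Y_{jk}$ formed from $\eta$, and set $c_j=\cdots=c_{k-1}=\gamma\equiv\sqrt{X/Y}$. As $\delta\to0$, every $S_n$ tends to one and $\kappa_{jk}\to1+\gamma$. Hence $\lambda_{i+1}\to1+c_i$ for all $i<L$, and $c$ is non-decreasing by Lemma~\ref{lem:ref}(b). We find that
\begin{equation}
\frac{1-S(\delta\eta)}{\delta}=\sum_{i=1}^L\lambda_i^2\eta_i\ \longrightarrow\ \eta_1+\sum_{i=1}^{L-1}(1+c_i)^2\eta_{i+1}=\eta\cdot w(c)>\eta\cdot w .
\end{equation}
The last equality follows from \eqref{eq:pairing} and the identity $(1+\gamma)^2Y=(1+\gamma^{-1})X+(1+\gamma)Y$ for each pair of consecutive breakpoints. Thus the extremal examples of Theorem~\ref{thm:main} violate \eqref{eq:linear} for some small $\delta$.
\end{proof}

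\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Let $\theta\equiv2\pi/(2L+1)$ and $b_i\equiv\sin(i\theta)$. Then $b_1,\ldots,b_L>0$, $b_0=0$, and $b_{L+1}=-b_L$. Set $c_i\equiv b_i/b_{i+1}$ for $1\leq i<L$. This sequence is increasing because $b_i^2-b_{i-1}b_{i+1}=\sin^2\theta>0$. For every $1\leq i\leq L$,
\begin{equation}
w_i(c)=2+\frac{b_{i-1}+b_{i+1}}{b_i}=2+2\cos\theta=4\cos^2(\theta/2),
\end{equation}
which proves the bound. For $\eta_i=b_i^2$, this $c$ minimizes each summand in \eqref{eq:pairing}. If a constant $C$ is valid, then Theorem~\ref{thm:linear} provides $c'$ such that $C\sum_i\eta_i\geq\eta\cdot w(c')\geq\eta\cdot w(c)=4\cos^2(\theta/2)\sum_i\eta_i$.
\end{proof}

\section{Generalization to POVMs}\label{sec:povm}

In \cite{Wil,KMW}, a binary POVM $\{\Lambda_i,I-\Lambda_i\}$ is handled by dilating it to a projective measurement with a probe qubit. Our bounds apply to those dilations directly. They also hold for the square-root implementation, in which the desired outcome acts on the system as $\sqrt{\Lambda_i}$. This is a different process and needs its own argument. (The one-step estimate \cite[Lemma~2.1]{OV} also allows non-projective operators, but we need the full range of $\tau$ in \eqref{eq:step}.)

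\begin{proposition}\label{prop:povm}
Let $0\leq\Lambda_i\leq I$ for all $i$. Theorems~\ref{thm:main}, \ref{thm:linear}, and \ref{thm:compare} and Corollary~\ref{cor:constant} remain true if $P_i$ is replaced by $\sqrt{\Lambda_i}$ in the definitions of $p$ and $v_i$, and the $i$th error probability is taken to be $\Tr\{(I-\Lambda_i)\rho\}$.
\end{proposition}

\begin{proof}
The optimality statements carry over because projectors are a special case. The proofs of the inequalities used only \eqref{eq:first} and \eqref{eq:step}, and \eqref{eq:first} follows from $\sqrt{\Lambda_1}\geq\Lambda_1$.

To prove \eqref{eq:step}, write $\Lambda\equiv\Lambda_i$, $v\equiv v_{i-1}$, and $D\equiv\sqrt\Lambda-\Lambda$, so that $0\leq D\leq I-\Lambda$. As before, we may assume that $\eps_i=\langle\psi,(I-\Lambda)\psi\rangle$. Since $s_i=\langle v,\Lambda v\rangle$ and $a_i=\re\langle\psi,(\Lambda+D)v\rangle$, the left-hand side of \eqref{eq:step} equals
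\begin{equation}\label{eq:povm}
T+\tau\langle v-\mu\psi,\Lambda(v-\mu\psi)\rangle+2(\lambda-\tau\mu)\re\langle\psi,Dv\rangle,
\end{equation}
where $T\equiv\langle v-\lambda\psi,(I-\Lambda)(v-\lambda\psi)\rangle\geq0$. By polarization,
\begin{equation}
4\lambda\re\langle\psi,Dv\rangle=\langle v+\lambda\psi,D(v+\lambda\psi)\rangle-\langle v-\lambda\psi,D(v-\lambda\psi)\rangle\geq-T .
\end{equation}
Because $0\leq\lambda-\tau\mu\leq\lambda$, the last term in \eqref{eq:povm} is at least $-T/2$. Hence \eqref{eq:povm} is non-negative.
\end{proof}

\section{Trade-off between success probability and disturbance}\label{sec:tradeoff}

Let $\rho'$ be the state conditioned on passing all of the measurements, and let $F\equiv\Vert\sqrt\rho\sqrt{\rho'}\Vert_1^2$ be its fidelity with $\rho$. O'Donnell and Venkateswaran \cite[Theorem~1.3]{OV} proved that $1\leq\sqrt{pF}+\sqrt{(1-p)\sum_i\eps_i}$. By the arithmetic--geometric mean inequality, this is equivalent to
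\begin{equation}\label{eq:OVF}
2z\bigl(1-\sqrt{pF}\bigr)\leq1-p+z^2\sum_{i=1}^L\eps_i\qquad\text{for all }z>0 .
\end{equation}
Theorem~\ref{thm:compare} lets us subtract a term from the right-hand side. With the slopes from \eqref{eq:slopes}, define
\begin{equation}
A(z)\equiv1-\sum_{i=1}^L\min\{\lambda_i,z\}\eps_i,\qquad B(z)\equiv1-\sum_{i=1}^L\min\{\lambda_i,z\}^2\eps_i .
\end{equation}

\begin{theorem}\label{thm:tradeoff}
Under the hypotheses of Theorem~\ref{thm:main}, or of its extension in Proposition~\ref{prop:povm}, the following holds for all $z>0$:
\begin{equation}\label{eq:tradeoff}
2z\bigl(1-\sqrt{pF}\bigr)\leq1-p+z^2\sum_{i=1}^L\eps_i-\sum_{i:\lambda_i\leq z}(z-\lambda_i)^2\eps_i .
\end{equation}
For each $z\geq1$, equality holds for a pure qutrit state and projectors with error probabilities $\eps_i$, for which $p=B(z)$ and $\sqrt{pF}=A(z)$.
\end{theorem}

\begin{proof}
Let $\psi$ purify $\rho$. By Theorem~\ref{thm:main}, $p>0$, and $v_L/\sqrt p$ purifies $\rho'$. Uhlmann's theorem therefore gives $a_L\leq\sqrt{pF}$.

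Let $k$ be the largest index with $\lambda_k\leq z$, or let $k=0$ if $z<1$. If $k\geq1$, then $k$ is a breakpoint, and Theorem~\ref{thm:compare} gives $2zx_k-y_k\geq2\lambda_kx_k-y_k\geq0$. If $k=0$, then $x_k=y_k=0$. In both cases,
\begin{equation}
2za_k-s_k\geq2z\bar a_k-\bar s_k=2z-1-\sum_{i\leq k}\left[z^2-(z-\lambda_i)^2\right]\eps_i .
\end{equation}
For $i>k$, Eq.~\eqref{eq:step} with $\lambda=z$ and $\tau=0$ gives $2za_i-s_i\geq2za_{i-1}-s_{i-1}-z^2\eps_i$. Chaining these inequalities proves \eqref{eq:tradeoff}.

For $z\geq1$, apply Lemma~\ref{lem:realize} with $\nu_i=\min\{\lambda_i,z\}$. Its hypothesis holds for $i\leq k$ by the second claim in Lemma~\ref{lem:ref}(c). It holds for $i>k$ by the first claim with $j=k$, since $\mu_k\leq\lambda_k\leq z<\lambda_{k+1}$. The resulting example has $p=B(z)$ and $a_L=A(z)\geq\bar a_L>0$. The state is pure and real, so $\sqrt{pF}=a_L$. Substituting these values into \eqref{eq:tradeoff} gives equality.
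\end{proof}

As $z$ runs from $1$ to $\lambda_L$, the value $B(z)$ decreases continuously from the classical bound $1-\sum_i\eps_i$ to $S(\eps)$. For every success probability $p$ in this interval, the smallest possible fidelity is therefore $A(z)^2/p$, where $B(z)=p$. For an admissible list, this settles the worst-case disturbance at every success probability that violates the classical union bound.

\section{Conclusion}\label{sec:concl}

We found the smallest probability with which a state can pass a fixed sequence of binary projective measurements with given individual error probabilities, and we showed that a qutrit attains it for every admissible list. The same method gave all linear quantum union bounds, their extension to square-root implementations of POVMs, and a sharper trade-off with fidelity.

Since $S(\eps)$ depends on the order of the errors, a natural next question is whether the order that maximizes it can be found efficiently. Another is to determine the worst case when the Hilbert space is restricted to a single qubit.

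\appendix

\section{Comparison with the bound in Eq.~\eqref{eq:OV}}\label{app:compare}

Let $\eps$ be admissible. We first solve \eqref{eq:OV} for $p\in[0,1-\eps_1]$. Define $\varphi,\beta,\gamma\in[0,\pi/2]$ by
\begin{equation}
p=(1-\eps_1)\cos^2\varphi,\qquad\cos^2\beta=\frac{1-\eps_L}{R_{1L}},\qquad\cos^2\gamma=\frac{1-\eps_1}{R_{1L}} .
\end{equation}
Then $\sin^2\beta=Y_{1L}/R_{1L}$, $\sin^2\gamma=X_{1L}/R_{1L}$, and $\cos(\beta+\gamma)=f_{1L}>0$. After division by $\sqrt{(1-\eps_1)R_{1L}}$, Eq.~\eqref{eq:OV} reads $\cos\gamma\leq\cos(\varphi-\beta)$. The largest solution is $\varphi=\beta+\gamma$. So the smallest $p$ allowed by \eqref{eq:OV} is $(1-\eps_1)f_{1L}^2$, and equality holds in \eqref{eq:OV} at that value.

If $r=1$, then this value is $S(\eps)$. In general, Lemma~\ref{lem:ref}(a) gives $\sqrt{(1-\eps_L)S(\eps)}=\bar a_L$. So at $p=S(\eps)=\bar s_L$, Eq.~\eqref{eq:OV} becomes the Cauchy--Schwarz inequality
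\begin{equation}
\sum_{i=2}^L\lambda_i\eps_i\leq\Bigl(\sum_{i=2}^L\lambda_i^2\eps_i\Bigr)^{1/2}\Bigl(\sum_{i=2}^L\eps_i\Bigr)^{1/2}.
\end{equation}
If $r\geq2$, then $\lambda_2<\lambda_L$ by Lemma~\ref{lem:ref}(b), and this inequality is strict. Hence $S(\eps)>(1-\eps_1)f_{1L}^2$.

For $\eps=(\delta^2,\delta,\delta^2)$ and $\delta\to0$, we have $\kappa_{12}\to1$ and $\kappa_{13}\to2$, so the breakpoints are eventually $1,2,3$. Here $f_{12}=f_{23}=1-\delta/2+o(\delta)$ and $f_{13}=1-2\delta+o(\delta)$, which gives the factor of two stated after Theorem~\ref{thm:main}.

Finally, suppose that $\eps_1=\cdots=\eps_{L-1}=\delta\leq\eps_L$. Then $\kappa_{1k}\leq2\sqrt{1-\delta}/(1+(k-2)\delta)$, with equality for $k<L$, and so $r=1$. Lists of this form arise in the sequential decoder of \cite{KMW}. For them, Theorem~\ref{thm:main} shows that \eqref{eq:OV} is already the best bound available from the individual error probabilities.

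\end{document}
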